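\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hX}{\widehat{X}}

\title{Worst-Case Convergence Rates of Training ReLU Networks\\ via Alternating Minimization Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating minimization (AM) methods for training neural networks converge at the rate $\Oh(k^{-1/(2\theta-1)})$ if they satisfy a $j$-step sufficient decrease condition and the objective has Kurdyka-\L ojasiewicz (KL) exponent $\theta\in(\frac12,1)$. We determine how slow this rate can be. For each $L$ we construct $10L+3$ samples in $\R^3\times\R^3$ on which a ReLU network with one hidden layer has $\theta\ge1-2^{-L-1}$ at every global minimizer. The same data work for every width at least $6L+3$, every weight decay in $(0,1]$ and every penalty parameter at least $1$, with or without variable splitting. From an open set of initial points, every method with $j$-step sufficient decrease and steps controlled by past gradients attains the corresponding rate exactly. It also violates the stronger decrease condition that would give linear convergence. Together with an upper bound, this shows that the worst-case rate for such networks is $k^{-1-2^{-\Theta(D)}}$, where $D$ counts the weights and label entries.
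\end{abstract}

\noindent\textbf{Keywords:} Alternating minimization; Kurdyka-\L ojasiewicz exponent; $j$-step sufficient decrease; Lower bound

\section{Introduction}
Alternating minimization (AM)-type methods train a neural network by attaching auxiliary variables to its layers and updating one block of variables at a time. The block coordinate descent (BCD) algorithms of Carreira-Perpi\~n\'an and Wang \cite{CW} and of Zeng et al.\ \cite{Zeng} are standard examples. Convergence proofs for such methods usually rest on the Kurdyka-\L ojasiewicz (KL) property of the objective $f$.

Xu, Bao and Xing \cite{XBX} unified the rate analysis of AM-type training through the following condition on the iterates, which allows $f(X_k)$ to oscillate when $j\ge2$.
\begin{itemize}
\item[]\textbf{A1.} There are $j\ge1$, $k_0\ge0$ and $c_1>0$ with
\[
c_1\dist(0,\partial f(X_{k+j}))^2\le f(X_k)-f(X_{k+j}),\qquad k\ge k_0.
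\]
\end{itemize}
For a KL exponent $\theta\in(\frac12,1)$, they obtained the rate $\Oh(k^{-1/(2\theta-1)})$ for the objective values. They also showed that the rate is linear if the next condition holds with $\alpha\ge\theta$.
\begin{itemize}
\item[]\textbf{A2.} There are $j\ge1$, $k_0\ge0$ and $c_2>0$ with
\[
c_2\dist(0,\partial f(X_{k+j}))^{1/\alpha}\le f(X_k)-f(X_{k+j}),\qquad k\ge k_0.
\]
\end{itemize}
They left open the verification of A2 for concrete models and algorithms. Three questions thus decide how far their theory can be improved. How close to $1$ can the exponent of a training objective be? Is the sublinear rate attained? Can a long window $j$ make A2 hold?

Exponents have since been computed for several linear network models. They are $\frac12$ or $\frac34$ at the minimizers of the Hadamard parametrization of the lasso \cite{OLPW} and of two-factor matrix factorization \cite{JO}. Deep linear networks with weight decay have exponent $\frac12$ under a width assumption and a nondegeneracy condition on the regularization parameters \cite{CJW}. Without regularization, the sharp worst-case exponent of matrix factorization of depth $N$ is $1-\frac1{2N}$ \cite{ERA}. In all these results, $1/(1-\theta)$ is at most linear in the depth. As for lower bounds on rates, Masiha et al.\ \cite{MKT} proved that the KL rate is optimal for first-order methods over a general function class. Their hard functions depend on the target accuracy and do not come from training problems. Exact sublinear rates are known for certain alternating projection problems \cite{OSW}.

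The main contribution of this paper is an answer to the three questions for ReLU networks with one hidden layer and weight decay. Theorem \ref{thm:1} gives data in fixed dimension on which $1/(1-\theta)$ is exponential in the number of samples at \emph{every} global minimizer. Adding neurons or tuning the weight decay in $(0,1]$ and the penalty in $[1,\infty)$ does not remove the degeneracy. Theorem \ref{thm:2} shows that the rate of \cite{XBX} is then exact, and that A2 fails for every $j$ and every $\alpha>\frac12$. This holds, from an open set of initial points, for all sequences that satisfy A1 and the following step bound.
\begin{itemize}
\item[]\textbf{B.} There are $b>0$ and $\omega\in(0,1)$ with
\[
\|X_{k+1}-X_k\|\le b\sum_{i=0}^k\omega^{k-i}\dist(0,\partial f(X_i)),\qquad k\ge0.
\]
\end{itemize}
Some such bound is needed, since a sequence that jumps to a minimizer satisfies A1. Condition B allows momentum bounded away from $1$, and we verify both conditions for BCD near the minimizer in question. Finally, Theorem \ref{thm:3} shows that the exponential growth in Theorem \ref{thm:1} is the largest possible, up to a constant factor in the exponent.

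The construction draws on earlier ideas. Repeated squaring is the classical source of large \L ojasiewicz and error bound exponents, as in Koll\'ar \cite{Kollar} and Sturm \cite{Sturm}. Bertschinger et al.\ \cite{BHJMW} encoded polynomial systems in the problem of fitting data exactly by a shallow ReLU network. Their reduction has no regularization and relies on a prescribed width. Our certificate of global optimality is in the spirit of convex duality for vector-output networks \cite{SEPP}. The new ingredient is a squaring mechanism, made of rotating pairs of neurons, that every optimal network of every sufficient width must contain.

Sect.\ \ref{sec:2} fixes notation and states the results that we quote. Sect.\ \ref{sec:3} describes the models, the algorithm and the data. The theorems are proved in Sect.\ \ref{sec:4}, and Sect.\ \ref{sec:5} concludes.

\section{Notations and Definitions}\label{sec:2}
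\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $a\cdot x$ for the inner product of vectors, and $e_1,e_2,e_3$ for the standard basis of $\R^3$. Vectors are columns. The function $\sigma(z)=\max\{z,0\}$ and inequalities between vectors or matrices are understood entrywise. The limiting subdifferential is $\partial f$, and $f^*=\inf f$. The relation $F\asymp G$ means $cG\le F\le CG$. The positive constants $c,C$ may change from line to line. They may depend on the problem and on the parameters in A1 and B, but never on $k$.

\begin{defn}[KL property]
A continuous function $f$ has the KL property with exponent $\theta\in[0,1)$ at $\hX$ if $(f(X)-f(\hX))^\theta\le C\dist(0,\partial f(X))$ for all $X$ near $\hX$ with $f(X)>f(\hX)$.
\end{defn}

\begin{defn}[Minimizer of order $q$]
Let $q\ge4$ be even. A global minimizer $\hX$ of $f$ has order $q$ if there are real analytic local coordinates $(t,y,u)$ centered at $\hX$, with $t$ a scalar and $y,u$ vectors, such that
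\begin{equation}\label{eq:normal}
f=f^*+t^q+\|y\|^2.
\end{equation}
Near such a point $\|\nabla f\|\asymp|t|^{q-1}+\|y\|$, so $f$ has the KL property there with exponent $1-1/q$.
\end{defn}

\begin{lem}\label{lem:known}
Let $f$ be continuous.
\begin{itemize}
\item[(i)] {\rm\cite[Theorem 4.1]{XBX}} Suppose that $f$ has the KL property with exponent $\theta\in(\frac12,1)$ at $\hX$. If $\{X_k\}$ stays in the neighborhood where the KL inequality holds, satisfies A1, and has $f(X_k)\to f(\hX)$, then $f(X_k)-f(\hX)=\Oh(k^{-1/(2\theta-1)})$.
\item[(ii)] {\rm\cite[Proposition 2.3]{OLPW}} If $f$ has the KL property with exponent $\theta$ at a global minimizer $\hX$, then $f(X)-f^*\ge c\dist(X,\arg\min f)^{1/(1-\theta)}$ near $\hX$.
\item[(iii)] {\rm\cite{DK}} If $f$ is a polynomial of degree at most $4$ in at most $D$ variables, then $|f(X)-f(\hX)|^\theta\le C\|\nabla f(X)\|$ near any point $\hX$, where $\theta=1-1/(4\cdot9^{D-1})$.
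\end{itemize}
\end{lem}

\section{Training models and a hard data set}\label{sec:3}

\begin{exam}[Training objectives \cite{XBX,Zeng}]\label{ex:models}
Let the columns of $V_0\in\R^{d_0\times n}$ and $Y\in\R^{d_2\times n}$ be the inputs and labels. A network of width $m$ has weights $W_1\in\R^{m\times d_0}$ and $W_2\in\R^{d_2\times m}$. Put $\mathcal R=\frac\lambda2(\|W_1\|^2+\|W_2\|^2)$. The unsplit, two-splitting and three-splitting objectives are
\begin{align}
f(X)={}&\tfrac1{2n}\|W_2\sigma(W_1V_0)-Y\|^2+\mathcal R,\label{eq:m1}\\
f(X)={}&\tfrac1{2n}\|V_2-Y\|^2+\mathcal R+\tfrac\gamma2\big(\|V_1-\sigma(W_1V_0)\|^2+\|V_2-W_2V_1\|^2\big),\label{eq:m2}\\
f(X)={}&\tfrac1{2n}\|V_2-Y\|^2+\mathcal R+\tfrac\gamma2\big(\|U_1-W_1V_0\|^2+\|V_1-\sigma(U_1)\|^2\nonumber\\
&\hspace{42mm}+\|U_2-W_2V_1\|^2+\|V_2-U_2\|^2\big).\label{eq:m3}
\end{align}
Here $X$ collects the weights and the auxiliary variables. We call $D=m(d_0+d_2)+nd_2$ the \emph{size} of the problem.

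To treat the three models together, take $\sqrt\gamma$ times the penalized differences as new variables $E_i$. Then
\begin{equation}\label{eq:unified}
\begin{gathered}
f=\tfrac1{2n}\|Z-Y\|^2+\mathcal R+\tfrac12\textstyle\sum_{i=0}^3\|E_i\|^2,\\
U=W_1V_0+\delta_0E_0,\qquad Z=W_2(\sigma(U)+\delta_1E_1)+\delta_2E_2+\delta_3E_3.
\end{gathered}
\end{equation}
The vector $(\delta_0,\dots,\delta_3)$ equals $0$, $\gamma^{-1/2}(0,1,1,0)$ and $\gamma^{-1/2}(1,1,1,1)$ in the three cases, and $E_i$ is fixed at $0$ when $\delta_i=0$. This change of variables is a homeomorphism. Near a point where no entry of $U$ vanishes, it is an analytic diffeomorphism and $f$ is a polynomial.
\end{exam}

\begin{exam}[BCD \cite{Zeng}]\label{ex:bcd}
Partition the variables into blocks. One iteration visits each block once, in a fixed order. Block $i$ is changed by an increment $\Delta$ that globally minimizes $f(X+\Delta)+\frac{\pi_i}2\|\Delta\|^2$. We require $\pi_i>0$, except that $\pi_i=0$ is allowed if $f$ is strongly convex in block $i$, uniformly in the other blocks. This covers Algorithms 1 and 2 of \cite{Zeng} for \eqref{eq:m2} and \eqref{eq:m3}.
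\end{exam}

\begin{exam}[The data set]\label{ex:data}
Fix $L\ge1$ and let $d_0=d_2=3$. Throughout, $1\le r\le L$ and $1\le s\le3L$. Define affine functions $\ell_r$ and numbers $h_s$ by
\begin{gather*}
\ell_1(z)=2,\qquad \ell_r(z)=\ell_{r-1}(z)+\tfrac12+3(z-3r+4)\quad(r\ge2),\\
h_{3r-2}=\ell_r(3r-2),\qquad h_{3r-1}=\ell_r(3r-1),\qquad h_{3r}=\ell_r(3r)-\tfrac12.
\end{gather*}
Let $H$ be an integer larger than all $h_s+1$ and all $\ell_r(3L+1)$. Put
\begin{gather*}
p_s=(1,s,h_s),\qquad e=-e_3,\qquad x_r=(\ell_r(0),\,\ell_r(1)-\ell_r(0),\,-1),\\
v_s=(s+\tfrac12,-1,0),\qquad v_s'=v_s+\tfrac1{4H}e_1,\qquad v_s''=v_s+\tfrac1{4H}e_3.
\end{gather*}
Let $\mathcal X$ consist of the $10L$ vectors $x_r,v_s,v_s',v_s''$. We call the $6L$ vectors $p_s\pm e$ \emph{planted}, and set $S_s^*=2(p_sp_s^\T+ee^\T)$.

We have $x_r\cdot e=1$, and $\tau_{r,s}:=x_r\cdot p_s=\ell_r(s)-h_s$ satisfies
\begin{equation}\label{eq:tau}
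\begin{array}{c|cccccccc}
s&\le3r-6&3r-5&3r-4&3r-3&3r-2&3r-1&3r&>3r\\\hline
\tau_{r,s}&\le-\frac32&-\frac52&\frac12&4&0&0&\frac12&\le-6
\end{array}
\end{equation}
The middle entries follow by substitution. For the outer ones, let $r'=\lceil s/3\rceil$. The increment $\ell_i(s)-\ell_{i-1}(s)$ is at least $\frac{13}2$ for $2\le i\le r'$, at most $\frac72$ for $i=r'+1$, and at most $-\frac{11}2$ for $i\ge r'+2$. Summing increments gives both bounds.

Taking $r=1$ in \eqref{eq:tau} gives $h_s\ge\frac32$, so the planted vectors have positive entries. Each of the independent vectors $v_s,v_s',v_s''$ has positive inner product with $p_{s'}\pm e$ if $s'\le s$, and negative inner product otherwise. Together with \eqref{eq:tau}, this shows that no planted vector is orthogonal to a member of $\mathcal X$.

The open cone $\mathcal C=\{a>0:\ a\cdot x<0\text{ for all }x\in\mathcal X\}$ contains $(1,3L+1,H)$. Let $\mathcal B$ be the set of matrices $\sum_{i=1}^3b_ib_i^\T$ with linearly independent $b_i\in\mathcal C$. The map $A\mapsto A^\T A$ into the symmetric matrices is a submersion at every $A$ of full column rank. Hence $\mathcal B$ is a nonempty open cone. With $n=10L+3$, a large integer multiple $Y'$ of a rational member of $\mathcal B$ therefore satisfies
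\begin{equation}\label{eq:Y}
Y'-\nu I-\beta\textstyle\sum_sS_s^*\in\mathcal B\qquad\text{for all }\beta\in[1,3],\ \nu\in[0,n+2].
\end{equation}

For a matrix $A$ with rows $a_i^\T$, define
\[
G_A(x)=\textstyle\sum_ia_i\,\sigma(a_i\cdot x).
\]
Let $G^*$ be this function for the planted vectors. The data set has $n$ rational samples. The first three inputs are $e_1,e_2,e_3$, labeled by the columns of $Y'$. The other inputs are the vectors $x\in\mathcal X$, labeled by $G^*(x)$.
\end{exam}

The samples have separate roles. The first three tie $W_2$ to $W_1^\T$. The inputs $v_s,v_s',v_s''$ leave each pair $p_s\pm e$ only the freedom to rotate. The input $x_r$ forces one rotation angle to be of the order of the square of another. Neurons in $\mathcal C$ absorb the dependence on $\lambda$, $\gamma$ and $m$.

\section{Theoretical analysis}\label{sec:4}

\begin{thm}\label{thm:1}
Let $L\ge1$ and $q=2^{L+1}$. Let $f$ be any of \eqref{eq:m1}--\eqref{eq:m3} with the data of Example \ref{ex:data}, any width $m\ge6L+3$, and any $0<\lambda\le1\le\gamma$. Then:
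\begin{itemize}
\item[(i)] $f$ has a global minimizer $\hX$ of order $q$, and $f$ is a polynomial near $\hX$;
\item[(ii)] at no global minimizer does $f$ have the KL property with an exponent less than $1-1/q$.
\end{itemize}
\end{thm}

The proof needs three lemmas. Set
\[
\beta=1+\lambda(\delta_0^2+\delta_1^2),\qquad\mu=\frac\lambda{1+\lambda\delta_0^2},\qquad\rho=\frac\lambda{\sqrt\beta},\qquad\nu=(n+\delta_2^2+\delta_3^2)\rho,
\]
so that $\beta\in[1,3]$ and $\nu\in[0,n+2]$. Let $R=\rho[I,0]\in\R^{3\times n}$. Write $U=[U',U'']$ and $E_0=[E_0',E_0'']$, where the first parts have three columns.

\begin{lem}\label{lem:sos}
There is a constant $f_0$ such that
\begin{equation}\label{eq:sos}
\begin{aligned}
2(f-f_0)={}&\tfrac1n\|Z-Y+nR\|^2+\tfrac\mu\lambda\|E_0'-\lambda\delta_0W_1\|^2+\|E_0''\|^2\\
&+\mu\|\sigma(U')-\tfrac\rho\mu W_2^\T\|^2+\mu\|\sigma(-U')\|^2\\
&+\|E_1-\delta_1W_2^\T R\|^2+\|E_2-\delta_2R\|^2+\|E_3-\delta_3R\|^2.
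\end{aligned}
\end{equation}
The points at which all squares but the first vanish form a continuous family $X(A)$, indexed by the $m\times3$ matrices $A\ge0$, with $W_1=\beta^{-1/4}A$. Moreover,
\begin{equation}\label{eq:tied}
2n\big(f(X(A))-f_0\big)=\|\beta A^\T A+\nu I-Y'\|^2+\sum_{x\in\mathcal X}\|G_A(x)-G^*(x)\|^2.
\end{equation}
\end{lem}

\begin{proof}
Up to a constant, the first square in \eqref{eq:sos} is $\frac1n\|Z-Y\|^2+2\langle R,Z\rangle$, where
\[
\langle R,Z\rangle=\rho\langle W_2^\T,\sigma(U')\rangle+\delta_1\langle W_2^\T R,E_1\rangle+\delta_2\langle R,E_2\rangle+\delta_3\langle R,E_3\rangle.
\]
This cancels the corresponding cross terms in the last two lines of \eqref{eq:sos}. The coefficient of $\|W_2\|^2$ is $\rho^2(1/\mu+\delta_1^2)=\lambda$. Also, $\|\sigma(U')\|^2+\|\sigma(-U')\|^2=\|U'\|^2$, and $U'=W_1+\delta_0E_0'$ gives
\[
\mu\|U'\|^2+\tfrac\mu\lambda\|E_0'-\lambda\delta_0W_1\|^2=\lambda\|W_1\|^2+\|E_0'\|^2.
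\]
Comparison with \eqref{eq:unified} proves \eqref{eq:sos}.

Setting all squares but the first to zero gives $U'=(1+\lambda\delta_0^2)W_1\ge0$ and $W_2=\sqrt\beta\,W_1^\T$, and it determines every $E_i$. Conversely, any $W_1\ge0$ gives such a point. With $A=\beta^{1/4}W_1$, the first three columns of $Z$ are
\[
(1+\lambda\delta_0^2)A^\T A+\delta_1^2\rho\sqrt\beta\,A^\T A+(\delta_2^2+\delta_3^2)\rho I=\beta A^\T A+(\nu-n\rho)I.
\]
The column of $Z$ at $x\in\mathcal X$ is $G_A(x)$. This proves \eqref{eq:tied}.
\end{proof}

The next lemma assumes nothing about the number of rows.

\begin{lem}\label{lem:rigid}
Suppose that $A\ge0$ and $G_A=G^*$ on $\mathcal X$. Then every nonzero row $a_i$ with $a_i\cdot v_{3L}\ge0$ is a positive multiple of a planted vector. For each planted vector, the squares of its multipliers sum to $1$.
\end{lem}

\begin{proof}
For $x\le x'$ we have $a_i\cdot x\le a_i\cdot x'$, and hence
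\[
x\cdot G_A(x')-x'\cdot G_A(x)=\sum_{i:\ a_i\cdot x<0<a_i\cdot x'}(a_i\cdot x)(a_i\cdot x').
\]
Take $x=v_s$ and $x'\in\{v_s',v_s''\}$. The left side vanishes, because it does for $G^*$. Every term on the right is negative, so the sum is empty.

Let $I_s=\{i:a_i\cdot v_s\ge0\}$. It follows that $G_A(x)=\sum_{i\in I_s}a_ia_i^\T x$ for the three independent vectors $x=v_s,v_s',v_s''$. Thus $\sum_{i\in I_s}a_ia_i^\T=S_1^*+\dots+S_s^*$. The sets $I_s$ increase with $s$. With $I_0=\emptyset$ and $J_s=I_s\setminus I_{s-1}$, we get $\sum_{i\in J_s}a_ia_i^\T=S_s^*$. Consequently,
\begin{equation}\label{eq:mom}
a_i=\phi_ip_s+\zeta_ie\quad(i\in J_s),\qquad\sum_{J_s}\phi_i^2=\sum_{J_s}\zeta_i^2=2,\qquad\sum_{J_s}\phi_i\zeta_i=0.
\end{equation}
Here $\phi_i\ge0$, since it is the first entry of $a_i$.

It suffices to prove $|\zeta_i|=\phi_i$ on each $J_s$, for then \eqref{eq:mom} gives the statement about the multipliers. We use induction on $r$. Assume the claim for $s\le3r-3$, so that these $J_s$ contribute to $G_A$ exactly what the planted pairs contribute to $G^*$. Put
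\[
w_r=(3r,-1,0),\qquad\text{so that}\quad w_r\cdot p_s=3r-s,\quad w_r\cdot e=0.
\]
For $s\in\{3r-2,3r-1\}$ we have $\tau_{r,s}=0$. The coefficient of $p_s$ in the contribution of $J_s$ to $G_A(x_r)$ is then
\[
\sum_{J_s}\phi_i\sigma(\zeta_i)=\tfrac12\sum_{J_s}\phi_i|\zeta_i|=1-\tfrac14\sum_{J_s}(\phi_i-|\zeta_i|)^2,
\]
while the planted pair gives $1$. By \eqref{eq:tau}, the planted pairs with $s>3r$ contribute nothing. Therefore
\begin{align*}
0&=w_r\cdot(G_A(x_r)-G^*(x_r))\\
&=-\tfrac12\sum_{J_{3r-2}}(\phi_i-|\zeta_i|)^2-\tfrac14\sum_{J_{3r-1}}(\phi_i-|\zeta_i|)^2+\sum_{i\notin I_{3r}}(w_r\cdot a_i)\,\sigma(a_i\cdot x_r).
\end{align*}
For $i\notin I_{3r}$ we have $w_r\cdot a_i\le v_{3r}\cdot a_i<0$. So all terms are nonpositive and must vanish. This proves the claim for $s=3r-2$ and $s=3r-1$. It also shows that rows outside $I_{3r}$ do not contribute to $G_A(x_r)$.

Hence $J_{3r}$ contributes exactly the planted value $\frac32(p_{3r}+e)$. Put $\xi_i=a_i\cdot x_r=\zeta_i+\frac12\phi_i$, and take all sums over $J_{3r}$. Then $\sum\phi_i\sigma(\xi_i)=\sum\zeta_i\sigma(\xi_i)=\frac32$, so $\sum\sigma(\xi_i)^2=\frac94$. By \eqref{eq:mom}, $\sum\phi_i\xi_i=1$ and $\sum\xi_i^2=\frac52$. Thus $\sum\phi_i\sigma(-\xi_i)=\frac12$ and $\sum\sigma(-\xi_i)^2=\frac14$. These values give
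\[
\sum\big(\phi_i-\tfrac23\sigma(\xi_i)-2\sigma(-\xi_i)\big)^2=2-4+2=0.
\]
So $\xi_i$ equals $\frac32\phi_i$ or $-\frac12\phi_i$, which means $\zeta_i=\pm\phi_i$.
\end{proof}

We now rotate the planted pairs. For $\psi\in\R^{3L}$ near $0$, define
\begin{equation}\label{eq:rot}
a_s^+=\sqrt{1-\psi_s}\,p_s+\sqrt{1+\psi_s}\,e,\qquad a_s^-=\sqrt{1+\psi_s}\,p_s-\sqrt{1-\psi_s}\,e.
\end{equation}
Then $a_s^+a_s^{+\T}+a_s^-a_s^{-\T}=S_s^*$. Let $G_\psi$ be the function $G_A$ for these $6L$ rows. It agrees with $G^*$ at all $v_s,v_s',v_s''$. Put $\Lambda_r(\psi)=G_\psi(x_r)-G^*(x_r)$.

\begin{lem}\label{lem:chain}
Let $\Pi$ be the orthogonal projection onto the plane $w_1^\perp$. The $3L-1$ scalar equations $\Pi\Lambda_1=0$, $\Lambda_2=\dots=\Lambda_L=0$ have independent differentials at $0$. Their solutions near $0$ form an analytic curve $\psi(t)$ with parameter $t=\psi_{3L-1}$, and $\|\Lambda_1(\psi(t))\|\asymp|t|^{2^L}$.
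\end{lem}

\begin{proof}
Let $\chi(z)=\sqrt{1-z^2}-1=-\frac12z^2+\Oh(z^4)$. If $|\tau_{r,s}|>1$, pair $s$ contributes $S_s^*x_r$ or $0$ to $G_\psi(x_r)$, independently of $\psi$. If $|\tau_{r,s}|<1$, it contributes $a_s^+(a_s^+\cdot x_r)$. By \eqref{eq:tau},
\[
\Lambda_r=\sum_{s\in\{3r-2,3r-1\}}\big(\psi_se+\chi(\psi_s)p_s\big)+\sum_{s\in\{3r-4,3r\}}\big(\psi_s(e-\tfrac12p_s)+\chi(\psi_s)(p_s+\tfrac12e)\big),
\]
where the index $3r-4$ is omitted for $r=1$. Write $t_r=\psi_{3r-1}$, so that $\psi_{3r-4}=t_{r-1}$.

Let $r\ge2$. The derivatives of $\Lambda_r$ at $0$ in $\psi_{3r-2},\psi_{3r},t_{r-1}$ are the independent vectors $e$, $e-\frac12p_{3r}$, $e-\frac12p_{3r-4}$. The derivative in $t_r$ is $e$. So $\Lambda_r=0$ determines these three variables as analytic functions of $t_r$, with $\psi_{3r-2}=-t_r+\Oh(t_r^2)$ and $\psi_{3r},t_{r-1}=\Oh(t_r^2)$. Now
\[
0=w_r\cdot\Lambda_r=2\chi(\psi_{3r-2})+\chi(t_r)-2t_{r-1}+4\chi(t_{r-1})
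\]
yields
\begin{equation}\label{eq:square}
t_{r-1}=-\tfrac34t_r^2+\Oh(|t_r|^3).
\end{equation}

For $r=1$, the vectors $e$ and $e-\frac12p_3$ span $w_1^\perp$. So $\Pi\Lambda_1=0$ determines $\psi_1=-t_1+\Oh(t_1^2)$ and $\psi_3$, and then $w_1\cdot\Lambda_1=-\frac32t_1^2+\Oh(|t_1|^3)$.

The Jacobian of the whole system in the variables other than $t_L$ is block triangular, and we have just seen that its diagonal blocks are invertible. This gives the curve. By \eqref{eq:square}, $|t_1|\asymp|t_L|^{2^{L-1}}$ on it, and hence $\|\Lambda_1\|\asymp t_1^2\asymp|t_L|^{2^L}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
(i) By \eqref{eq:Y}, the matrix $B=(Y'-\nu I)/\beta-\sum_sS_s^*$ equals $\sum_{i=1}^3b_ib_i^\T$ for some independent $b_i\in\mathcal C$. Let the rows of $\widehat A$ be the planted vectors, $b_1$, $b_2$, and $m-6L-2$ copies of $b_3/\sqrt{m-6L-2}$. The right side of \eqref{eq:tied} vanishes at $\widehat A$. Thus $f^*=f_0$, and $\hX=X(\widehat A)$ is a global minimizer. No entry of $U$ vanishes at $\hX$, so $f$ is a polynomial nearby.

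Near $\hX$, \eqref{eq:sos} reads $f-f^*=\|\Phi\|^2$ for an analytic map $\Phi$, and $U'>0$. We select linear combinations of the entries of $\Phi$ in three stages. At each stage, the new functions have independent differentials on the zero manifold of the earlier ones.

First take the entries inside all squares of \eqref{eq:sos} but the first, discarding those that vanish identically near $\hX$. They are affine in the variables of \eqref{eq:unified}, and they determine $E_0,W_2,E_1,E_2,E_3$ successively from $W_1$. Their zero set consists of the points $X(A)$ with $A$ near $\widehat A$.

For such $A$, let $S_s$ be the sum of $a_ia_i^\T$ over the two rows near $p_s\pm e$. Let $S_\infty$ be the sum over the last $m-6L$ rows. The residuals in \eqref{eq:tied} at $e_1,e_2,e_3$ and at all $v_s,v_s',v_s''$ are related by an invertible linear map to the matrices $S_s-S_s^*$ and $S_\infty-B$. Take the six distinct entries of $S_\infty-B$. They have independent differentials, because the last rows span $\R^3$. Next, write the two vectors of pair $s$, in the basis $p_s,e,e_2$, as the columns of $\binom{P}{d^\T}$. Here $P\in\R^{2\times2}$ is invertible and $d\in\R^2$. In this basis, $S_s-S_s^*$ has the blocks $PP^\T-2I$, $Pd$ and $\|d\|^2$. Take the five distinct entries of the first two blocks. They have independent differentials, and their zero set is the curve \eqref{eq:rot}, on which the third block vanishes too.

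Finally, take the $3L-1$ combinations of the residuals at the $x_r$ listed in Lemma \ref{lem:chain}.

Let $z$ be the vector of all selected functions. It is a submersion at $\hX$, and $\|z\|\le C\|\Phi\|$. The manifold $\{z=0\}$ is the product of the curve $\psi(t)$ and the manifold $\{S_\infty=B\}$. On it, $\|\Phi\|\asymp|t|^{q/2}$ by Lemma \ref{lem:chain}. Let $u$ be coordinates on the second factor, and extend $(t,u)$ so that $(t,z,u)$ are analytic coordinates centered at $\hX$. Since $\|\Phi(t,z,u)-\Phi(t,0,u)\|\le C\|z\|$, we obtain
\[
f-f^*\asymp\|z\|^2+t^q.
\]
In particular, the Hessian in $z$ is positive definite at $\hX$. The analytic Morse lemma with parameters gives coordinates $(t,y,u)$ in which $f-f^*=\|y\|^2+g(t,u)$, where $g$ is the minimum of $f-f^*$ over small $z$. Thus $g\asymp t^q$, and so $g=t^qh(t,u)$ with $h$ analytic and positive. Replacing $t$ by $th^{1/q}$ gives \eqref{eq:normal}.

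(ii) Since $f^*=f_0$, every global minimizer is a point $X(A)$ at which \eqref{eq:tied} vanishes. So Lemma \ref{lem:rigid} applies to $A$. Obtain $A(t)$ by replacing each row $\kappa(p_s\pm e)$, $\kappa>0$, by $\kappa a_s^\pm$ evaluated at $\psi(t)$. Keep the other rows. The squared multipliers sum to $1$, so $A(t)^\T A(t)=A^\T A$ and $G_{A(t)}-G_A=G_{\psi(t)}-G^*$. By \eqref{eq:tied} and Lemma \ref{lem:chain},
\[
f(X(A(t)))-f^*\le Ct^q.
\]
Let $p=p_{3L-1}$. Some row of $A(t)$ equals $\kappa(p+e)+\frac{\kappa t}2(e-p)+\Oh(t^2)$ with $\kappa>0$. At every global minimizer close to $X(A)$, the same row lies on the line $\R(p+e)$, again by Lemma \ref{lem:rigid}. Hence $\dist(X(A(t)),\arg\min f)\ge c|t|$ for small $t$. By Lemma \ref{lem:known}(ii), any KL exponent $\theta$ at $X(A)$ satisfies $1/(1-\theta)\ge q$.
\end{proof}

A large exponent only weakens the upper bound in Lemma \ref{lem:known}(i). The next theorem shows that the iterates really are that slow.

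\begin{thm}\label{thm:2}
Let $f$, $q$ and $\hX$ be as in Theorem \ref{thm:1}(i). Fix any parameters $j,k_0,c_1,b,\omega$ in A1 and B.
\begin{itemize}
\item[(i)] There is an open set $\Omega$, with $\hX$ in its closure, such that every sequence that starts in $\Omega$ and satisfies A1 and B converges to a global minimizer $X_\infty$. As $k\to\infty$,
\begin{equation}\label{eq:rates}
f(X_k)-f^*\asymp k^{-\frac q{q-2}},\qquad\|X_k-X_\infty\|\asymp k^{-\frac1{q-2}},
\end{equation}
with constants that may depend on the sequence.
\item[(ii)] No such sequence satisfies A2 with $\alpha>\frac12$, whatever window, constant and starting index are used in A2.
\item[(iii)] For BCD as in Example \ref{ex:bcd}, the conclusions of (i) and (ii) hold for Lebesgue almost every $X_0$ in a neighborhood of $\hX$.
\end{itemize}
\end{thm}

Fix a small closed ball $\mathcal U$ around $\hX$ inside the chart \eqref{eq:normal}. Put $F=f-f^*$ and $g=|t|^{q-1}+\|y\|$. On $\mathcal U$, the functions $t,y,g$ are Lipschitz, $\|\nabla f\|\asymp g$, and $F^{1-1/q}\le g\le2F^{1/q}$. A subscript $k$ now denotes evaluation at $X_k$, and we set $\bar g_k=\sum_{i=0}^k\omega^{k-i}g_i$. The first estimate below adapts the finite length argument of Attouch and Bolte \cite{AB}.

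\begin{lem}\label{lem:steps}
There are $\eta\in(0,1)$ and $C$ with the following property. If $X_0$ is close enough to $\hX$ and A1 and B hold, then all iterates lie in $\mathcal U$, and
\begin{gather}
\sum_{k\ge0}\big(g_k+\|X_{k+1}-X_k\|\big)\le C\|X_0-\hX\|^{2/q},\label{eq:length}\\
\|X_{k+1}-X_k\|\le C\Big(\eta^k\|y_0\|+\max_{0\le i\le k}\eta^{k-i}|t_i|^{q-1}\Big).\label{eq:step}
\end{gather}
It is enough to assume B at index $k$, and A1 at index $k-j\ge k_0$, whenever $X_0,\dots,X_k\in\mathcal U$.
\end{lem}

\begin{proof}
Suppose that $X_0,\dots,X_K\in\mathcal U$. By B, $\|X_{k+1}-X_k\|\le C\bar g_k$ for $k\le K$. For $k<K$ this gives $g_{k+1}\le C\bar g_k$, and so $\bar g_{k+1}\le C\bar g_k$. Hence
\begin{equation}\label{eq:window}
\bar g_{k+i}+\|X_{k+i}-X_k\|\le C\bar g_k\qquad(0\le i\le k_0+j,\ \ k+i\le K).
\end{equation}
For $k_0\le k\le K-j$, A1 gives
\[
g_{k+j}^2\le C(F_k-F_{k+j})\le Cg_k\big(F_k^{1/q}-F_{k+j}^{1/q}\big).
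\]
Thus $g_{k+j}\le\frac12g_k+C(F_k^{1/q}-F_{k+j}^{1/q})$. Summing over $k$, we get
\[
\sum_{k\le K}g_k\le C\sum_{k\le\min\{K,\,k_0+j-1\}}F_k^{1/q}\le C\|X_0-\hX\|^{2/q}.
\]
The last step uses \eqref{eq:window} with $k=0$, together with $g(X)\le C\|X-\hX\|$ and $F(X)\le C\|X-\hX\|^2$. By B, the sum $\sum_{k\le K}\|X_{k+1}-X_k\|$ obeys a bound of the same form. So $X_{K+1}\in\mathcal U$ if $X_0$ is close enough to $\hX$. Induction on $K$ proves \eqref{eq:length}.

For $k\ge k_0$, A1, the convexity of $t^q$, and \eqref{eq:window} give, for some $c_0>0$,
\[
(1+c_0)\|y_{k+j}\|^2\le\|y_k\|^2+t_k^q-t_{k+j}^q\le\|y_k\|^2+C|t_k|^{q-1}\bar g_k.
\]
Choose $\eta\in(\omega,1)$ with $\kappa:=\eta^{-j}(1+c_0)^{-1/2}<1$. Fix $K$. Let $M_y,M_t,M_g$ be the maxima over $0\le k\le K$ of $\eta^{-k}\|y_k\|$, $\eta^{-k}|t_k|^{q-1}$ and $\eta^{-k}\bar g_k$. Take square roots in the last display, and use \eqref{eq:window} for the first $k_0+j$ iterates. Together with the definition of $\bar g_k$, this gives
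\[
M_y\le Cg_0+\kappa M_y+C\sqrt{M_tM_g},\qquad M_g\le\frac{M_y+M_t}{1-\omega/\eta}.
\]
So $M_g\le C(g_0+M_t+\sqrt{M_tM_g})$. Since $g_0\le\|y_0\|+M_t$, it follows that $M_g\le C(\|y_0\|+M_t)$. This implies \eqref{eq:step} at $k=K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
(i) Let $\Omega=\{X\in\mathcal V:\|y\|<\epsilon|t|\}$, where $\mathcal V$ is a small open neighborhood of $\hX$ and $\epsilon>0$ is small. By \eqref{eq:length}, the sequence converges and $g_k\to0$, so the limit is a global minimizer. Lemma \ref{lem:known}(i) with $\theta=1-1/q$ gives $F_k=\Oh(k^{-q/(q-2)})$. In particular, $|t_k|=\Oh(k^{-1/(q-2)})$.

Put $\eta_1=\eta^{1/q}$. We claim that $|t_{k+1}-t_k|\le(1-\eta_1)|t_k|$ for all $k$. If this holds for all indices below $k$, then $\eta_1^{k-i}|t_i|\le|t_k|$ for $i\le k$. The maximum in \eqref{eq:step} is then $|t_k|^{q-1}$, and
\begin{equation}\label{eq:tstep}
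|t_{k+1}-t_k|+\|X_{k+1}-X_k\|\le C\big(\epsilon\eta^k|t_0|+|t_k|^{q-1}\big)\le C\big(\epsilon+|t_k|^{q-2}\big)|t_k|.
\end{equation}
By \eqref{eq:length}, the right side is at most $(1-\eta_1)|t_k|$ once $\epsilon$ and $\mathcal V$ are small enough. This proves the claim. In particular, $t_k$ never vanishes or changes sign.

Next, $\eta^k=\eta_1^k\eta_1^{k(q-1)}\le\eta_1^k|t_k/t_0|^{q-1}$. So for large $k$, the left side of \eqref{eq:tstep} is at most $C|t_k|^{q-1}$. By the mean value theorem,
\[
|t_{k+1}|^{2-q}-|t_k|^{2-q}\le(q-2)(\eta_1|t_k|)^{1-q}\,C|t_k|^{q-1}\le C.
\]
Summing gives $|t_k|\ge ck^{-1/(q-2)}$. Both lower bounds in \eqref{eq:rates} follow, because $F_k\ge t_k^q$ and $t$ vanishes at $X_\infty$. The remaining upper bound is $\|X_k-X_\infty\|\le C\sum_{i\ge k}|t_i|^{q-1}=\Oh(k^{-1/(q-2)})$.

(ii) We have $\|\nabla f(X_k)\|\ge c|t_k|^{q-1}\ge ck^{-(q-1)/(q-2)}$. Suppose that A2 holds, and sum it over $K\le k<2K$. The right side telescopes, so for large $K$,
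\[
cK^{1-\frac{q-1}{\alpha(q-2)}}\le CK^{-\frac q{q-2}}=CK^{1-\frac{2(q-1)}{q-2}}.
\]
Hence $\alpha\le\frac12$.

(iii) An update of block $i$ decreases $f$ by at least $c\|\Delta\|^2$. Since $f\ge f^*$ everywhere, $\|\Delta\|^2\le CF(X)$. So an update that starts near $\hX$ ends near $\hX$, where $f$ is analytic, and it solves
\begin{equation}\label{eq:opt}
\nabla_if(X+\Delta)+\pi_i\Delta=0.
\end{equation}
The matrix $\nabla_{ii}^2f(\hX)+\pi_iI$ is positive definite. By the implicit function theorem, $\Delta$ is unique and analytic in $X$, and
\[
\Delta=-\Big(\pi_iI+\int_0^1\nabla_{ii}^2f(X+z\Delta)\,\mathrm dz\Big)^{-1}\nabla_if(X).
\]
Thus $\Delta$ is an analytic matrix times $\nabla f(X)$, and so is $\nabla f(X+\Delta)$. By induction over the blocks, the same holds for $T(X)-X$, where $T$ is one full iteration. This proves B near $\hX$. From \eqref{eq:opt} and the Lipschitz continuity of $\nabla f$, we also get
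\[
\|\nabla f(T(X))\|^2\le C\|T(X)-X\|^2\le C\big(f(X)-f(T(X))\big).
\]
This is A1 with $j=1$ and $k_0=0$. After shrinking $\mathcal U$, Lemma \ref{lem:steps} applies. Therefore (i) and (ii) hold for every orbit that enters $\Omega$ at some time.

Let $\mathcal V'$ be a neighborhood of $\hX$ whose orbits stay in $\mathcal V$. Let $\mathcal E$ be the relatively closed set of points of $\mathcal V'$ whose orbits never enter $\Omega$. We show that $\mathcal E$ is null if $\mathcal V'$ is small.

Use the coordinates $\xi=(t,y,u)$. Since $T(X)-X$ is an analytic matrix times $\nabla f(X)$, we can write
\[
T(\xi)=\xi+P(\xi)y+t^{q-1}Q(\xi)
\]
with $P,Q$ analytic. Let $P_y$ consist of the rows of $P$ that belong to $y$. Applying A1 at $(0,y,0)$ and letting $y\to0$ gives $\|I+P_y(0)\|_{\rm op}\le(1+c_0)^{-1/2}$. So $\|I+P_y\|_{\rm op}\le\kappa_1<1$ along all orbits from $\mathcal V'$.

Take two orbits $\xi_k,\xi_k'$ from $\mathcal E$ whose initial points differ only in $t$. Put $d_k=\xi_k-\xi_k'$, and let $d_k^y$ be its $y$-part. Then
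\[
\|d_{k+1}-d_k-P(\xi_k)d_k^y\|\le\epsilon_k\|d_k\|,\qquad\epsilon_k=C\big(\|y_k'\|+|t_k|+|t_k'|\big).
\]
Both orbits satisfy $|t|\le\|y\|/\epsilon$. By \eqref{eq:length}, shrinking $\mathcal V'$ makes $\sum_k\epsilon_k$ as small as we wish. Since $d_0^y=0$ and $\|d_{k+1}^y\|\le\kappa_1\|d_k^y\|+\epsilon_k\|d_k\|$, we have $\sum_{k<K}\|d_k^y\|\le C\sum_{k<K}\epsilon_k\|d_k\|$. Therefore
\[
\|d_K-d_0\|\le C\sum_{k<K}\epsilon_k\|d_k\|\le\tfrac14\max_{k<K}\|d_k\|.
\]
By induction, $\|d_K-d_0\|\le\frac12\|d_0\|$, and so $|t_K-t_K'|\ge\frac12|t_0-t_0'|$ for all $K$. Both $t_K$ and $t_K'$ tend to $0$, which forces $t_0=t_0'$. Thus $\mathcal E$ meets each line parallel to the $t$-axis at most once. By Fubini's theorem, it is null.
\end{proof}

For instance, take $L=10$, which means $103$ samples and any width of at least $63$. From almost every point near $\hX$, the objective gap of BCD decays like $k^{-1024/1023}$, and the iterates converge like $k^{-1/2046}$.

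It remains to show that no data set is substantially worse. The split objectives have more than $mn$ variables, so a direct use of Lemma \ref{lem:known}(iii) would only give $1/(1-\theta)\le2^{\Oh(D^2)}$. We first exchange the auxiliary variables for $nd_2$ dual variables.

\begin{thm}\label{thm:3}
Let $f$ be any of \eqref{eq:m1}--\eqref{eq:m3}, with arbitrary dimensions, data and $\lambda,\gamma>0$, and let $D$ be its size. Then $f$ has the KL property at every point with exponent $\theta=1-1/(4\cdot9^{D-1})$.
\end{thm}

\begin{proof}
The matrix $U$ equals $W_1V_0$ or $U_1$, so it is linear in $X$. Fix a sign pattern $\Sigma\in\{-,0,+\}^{m\times n}$ for $U$. Let $\mathcal L$ be the subspace on which the entries marked $0$ vanish. The points with pattern $\Sigma$ form an open subset of $\mathcal L$, on which $f$ equals a polynomial $f_\Sigma:\mathcal L\to\R$.

Let $X$ have pattern $\Sigma$, and let $\Delta\in\mathcal L$. Moving along $\Delta$ does not change the entries of $U$ that vanish at $X$. So at every $X'$ near $X$, the two-sided derivative of $f$ along $\Delta$ exists, and it is continuous in $X'$. It equals $\langle G,\Delta\rangle$ for every Fr\'echet subgradient $G$ at $X'$. Passing to limits, every member of $\partial f(X)$ has orthogonal projection $\nabla f_\Sigma(X)$ on $\mathcal L$. (This is a simple case of the projection formula in \cite{BDLS}.) Hence $\dist(0,\partial f(X))\ge\|\nabla f_\Sigma(X)\|$.

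Fix a point $\hX$. There are finitely many patterns, and each one that occurs arbitrarily close to $\hX$ has $\hX\in\mathcal L$ and $f_\Sigma(\hX)=f(\hX)$. It therefore suffices to prove
\begin{equation}\label{eq:piece}
|f_\Sigma-f_\Sigma(\hX)|^\theta\le C\|\nabla f_\Sigma\|\qquad\text{near }\hX\text{ in }\mathcal L.
\end{equation}
We may assume $\nabla f_\Sigma(\hX)=0$.

Use the variables of \eqref{eq:unified}, with $\sigma$ replaced by the linear map prescribed by $\Sigma$. If $\delta_0=0$, membership in $\mathcal L$ restricts $W_1$ to a subspace. If $\delta_0>0$, it makes some entries of $E_0$ linear functions of $W_1$. In both cases, the free weights $w$ and the vector $E$ of free entries of the $E_i$ are analytic coordinates on $\mathcal L$, and
\[
f_\Sigma=Q(w)+\tfrac1{2n}\|P(w)+M(w)E\|^2+\tfrac12\|E\|^2.
\]
Here $P(w)\in\R^{nd_2}$, the polynomials $P,Q$ have degree at most $2$, and $M$ is affine. Let $E(w)$ be the minimizer in $E$, and put $y=(I+M^\T M/n)^{1/2}(E-E(w))$. In the analytic coordinates $(w,y)$, we have $f_\Sigma=h(w)+\frac12\|y\|^2$, where
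\[
h=Q+\tfrac12P^\T(nI+MM^\T)^{-1}P.
\]
Now consider
\[
\Psi(w,v)=Q(w)+v\cdot P(w)-\tfrac n2\|v\|^2-\tfrac12\|M(w)^\T v\|^2.
\]
This polynomial has degree at most $4$ and at most $D$ variables. At its maximizer $v(w)=(nI+MM^\T)^{-1}P$ in $v$, we have $\Psi=h(w)$ and $\nabla\Psi=(\nabla h(w),0)$. Write $\hX=(\widehat w,0)$. Lemma \ref{lem:known}(iii), applied to $\Psi$, gives $|h(w)-h(\widehat w)|^\theta\le C\|\nabla h(w)\|$ near $\widehat w$. Since $\theta\ge\frac12$, also $\|y\|^{2\theta}\le\|y\|$ for small $y$. Adding the two inequalities proves \eqref{eq:piece}.
\end{proof}

Let $\theta_D$ be the supremum of the optimal KL exponents over all points of all problems of size at most $D$, for any one of the three models. Example \ref{ex:data} with $m=6L+3$ has size $66L+27$. Theorems \ref{thm:1} and \ref{thm:3} therefore give
\[
2^{\lfloor(D-27)/66\rfloor+1}\le\frac1{1-\theta_D}\le4\cdot9^{D-1},\qquad D\ge93.
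\]
By Lemma \ref{lem:known}(i), every convergent sequence satisfying A1 has an objective gap $\Oh(k^{-1-9^{-D}})$. By Theorem \ref{thm:2}, the term $9^{-D}$ cannot be replaced by any $2^{-o(D)}$, even for BCD converging to a global minimizer.

\section{Conclusions}\label{sec:5}
For ReLU networks with one hidden layer and weight decay, the worst-case KL exponent is $1-2^{-\Theta(D)}$, and the worst-case rate under $j$-step sufficient decrease is $k^{-1-2^{-\Theta(D)}}$. The sublinear estimate of Xu, Bao and Xing is attained on fixed training problems, near global minimizers at which the objective is smooth. For methods with the step bound B, no choice of window lowers the power $2$ in A1 on these problems, so A2 cannot be verified in general.

The data are specially constructed, and the exact rates concern suitable initial points near a minimizer. We make no claim about typical data or standard random initializations. The best constant in the exponent $\Theta(D)$ remains open, as do the corresponding bounds for the ADMM and mDLAM objectives treated in \cite{XBX}.

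\end{document}
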